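Claude

*Autonomous unpublished manuscript*

LETTER

# The Exact Capacity of $l^1$ Recovery with Normalized Random Bases

**Li, Cichocki, and Amari (2004) studied the probability that $l^1$ minimization recovers a vector with $l$ nonzero entries from a random $n\times m$ matrix with unit columns. By their main theorem, it tends to one when $l$ and $m-n$ are fixed and $n$ grows. We determine how large $m$ can be. For fixed $l\ge2$, the probability drops from one to zero at $m=e^{(\mathcal C+o(1))n}$, where $\mathcal C\in(0,\infty)$ is given by a variational formula. The entries may be skewed, uncentered, or heavy-tailed. For Gaussian entries we evaluate $\mathcal C$, and we also find the exact exponent for recovering all $l$-sparse vectors at once. Finally, for symmetric sub-Gaussian entries and $n^\varepsilon\le l\le n^{1/2-\varepsilon}$, we compute the effect of the fourth cumulant $\kappa$ on the transition. In this range, if $\kappa\neq0$, the recovery probability agrees asymptotically with the Gaussian one, uniformly in $m$, if and only if $l/n^{1/4}\to\infty$.**

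## 1 Introduction

In underdetermined source separation, a sparse source vector $\mathbf s$ is estimated from $\mathbf x=\mathbf{As}$ by solving

$$(P_1)\qquad \min\|\mathbf t\|_1\quad\text{subject to}\quad\mathbf{At}=\mathbf x .$$

Li, Cichocki, and Amari (2004) analyzed this problem for a random $n\times m$ matrix with normalized columns and a source with $l$ nonzero entries. Their theorem 4, which we call the LCA theorem, bounds the recovery probability from below by $P(1,l,n,m)^l$, where the $P(k,l,n,m)$ are auxiliary probabilities defined in section 2.1. It states that these tend to one if $l$ and $m-n$ are fixed and $n\to\infty$, and to zero if $n$ is fixed and $m\to\infty$.

Much more is now known. Candès and Tao (2005) and Donoho (2006) proved recovery with $l$ proportional to $n$. For unnormalized Gaussian matrices, Donoho and Tanner (2009) and Amelunxen, Lotz, McCoy, and Tropp (2014) located the transition, which for fixed $l$ lies at $\log m\sim n/(2l)$. Goldstein, Nourdin, and Peccati (2017) showed that its profile is normal. When $l$, $n$, and $m$ are proportional, the location is the same for many other matrices (Bayati, Lelarge, & Montanari, 2015; Oymak & Tropp, 2018; Chen, Zhang, Ji, Dong, & Liu, 2026). Oymak and Tropp asked how fast $l/m$ can vanish before such universality fails. For normalized sub-Gaussian columns, Mendelson (2018) gave the sufficient condition $n\ge Cl\log(em/l)$ with an unspecified constant. He also showed that with heavier tails, recovery of all 2-sparse vectors can fail at polynomial $m$.

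The closest sharp results with exponentially many columns concern random polytopes. Dyer, Füredi, and McDiarmid (1992) related the convex hull of a sample to large deviations of half-spaces, and Hayakawa, Lyons, and Oberhauser (2023) gave a distribution-free form of the link with half-space probabilities. Kaibel (2004) used the first of these to find the threshold for faces of fixed dimension in random 0/1-polytopes, where normalization plays no role. Pivovarov (2007) and Bonnet and O'Reilly (2022) treated the volume and the facets of spherical polytopes. To our knowledge, the following questions have not been answered:

1. For fixed $l$ and a general entry distribution, at what $m$ does each probability in the LCA theorem pass from one to zero?
2. For columns uniform on the sphere, what is the exact exponent for recovering all $l$-sparse vectors?
3. As $l$ grows, when does the recovery probability stop depending on the entry distribution?

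We use the model

$$\mathbf x=\mathbf{As},\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_m],\qquad \mathbf a_j=\boldsymbol\xi_j/\|\boldsymbol\xi_j\|_2,\qquad 2\le l<n<m. \tag{1.1}$$

The entries of the vectors $\boldsymbol\xi_j\in\mathbb R^n$ are independent copies of a variable $\xi$ with a fixed law $\mu$. The vector $\mathbf s$ is deterministic, with support $\{1,\dots,l\}$ and signs $\boldsymbol\sigma\in\{\pm1\}^l$. A random source independent of $\mathbf A$ is handled by conditioning.

Assumption 1: The law $\mu$ has a density and a finite second moment. We scale it so that $E\xi^2=1$.

Assumption 2: Either $\xi$ is bounded, or there are $p\ge2$ and $C$ such that $E|\xi|^p<\infty$ and $P(t\le|\xi|\le2t)\ge e^{-Ct^p}$ for all large $t$.

These assumptions cover the uniform law on any interval, the Gaussian, Laplace, exponential, and lognormal laws, and the Student and Pareto laws of finite variance.

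Section 2 answers the first two questions, and its theorem 2 is the main result. Section 3 answers the third for $n^\varepsilon\le l\le n^{1/2-\varepsilon}$. Section 4 gives examples, and section 5 lists what is left open. The longer proofs are in the appendixes.

## 2 Equivalence of the $l^0$ and $l^1$ Solutions at Fixed Sparsity

We say that $\mathbf s$ is *recovered* if it is the unique solution of $(P_1)$, and we write $P_\mu(l,n,m)$ for the probability of this event. Suppose that columns are appended one at a time, and let $m^*$ be the largest $m$ for which $\mathbf s$ is recovered. Then $P_\mu(l,n,m)=P(m^*\ge m)$.

The first $l$ columns are called *active* and form the matrix $\mathbf A_l$. We write $X_i\in\mathbb R^l$ for the $i$th row of $[\boldsymbol\xi_1,\dots,\boldsymbol\xi_l]$ and set $\nu_k=\|\boldsymbol\xi_k\|_2/\sqrt n$. Brackets denote averages over the rows, as in $\langle fy\rangle=\frac1n\sum_if_iy_i$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. "With high probability" means with probability tending to one as $n\to\infty$.

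**2.1 The Auxiliary Probabilities.** Any $n$ columns determine a basic solution of $\mathbf{At}=\mathbf x$. For $1\le k\le l$, let $E_k$ be the event that every choice of $n$ columns omitting exactly $k$ active ones gives a solution with $\|\mathbf t\|_1>\|\mathbf s\|_1$. The probabilities in the LCA theorem are $P(k,l,n,m)=P(E_k)$. We first replace the lower bound $P(1,l,n,m)^l$ by an identity.

**Theorem 1.** *Almost surely, $E_1\subset E_2\subset\dots\subset E_l$, and $E_1$ is the event that $\mathbf s$ is recovered. In particular, $P_\mu(l,n,m)=P(1,l,n,m)$.*

**Proof.** A column lies in a given affine hyperplane with probability zero. So, almost surely, any $n$ columns are independent, and $\mathbf x$ is not in the span of any $n-1$ columns that omit an active one.

Consider the polyhedron $\{(\mathbf u,\mathbf v)\ge0:\mathbf A(\mathbf u-\mathbf v)=\mathbf x\}$ with objective $\sum_j(u_j+v_j)$. Its vertices correspond to $\mathbf s$ and to the basic solutions omitting $k\ge1$ active columns, each of which has exactly $n$ nonzero entries. Label each vertex by its $k$, and give $\mathbf s$ the label 0. The two ends of an edge together use at most $n+1$ columns of $\mathbf A$, so their labels differ by at most one.

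Every vertex is joined to an optimal vertex by a path on which the objective does not increase, and the optimal face has a connected graph. The vertices with objective at most $\|\mathbf s\|_1$ therefore induce a connected graph, and their labels form an interval $\{0,\dots,k^*\}$. The event $E_k$ holds exactly when $k>k^*$, and $\mathbf s$ is recovered exactly when $k^*=0$. ∎

The first paragraph of the proof also shows that $\mathbf s$ is almost surely the unique sparsest solution. Recovery is thus the same as equivalence of the $l^0$ and $l^1$ solutions.

**2.2 Dual Certificates.** By linear programming duality (see Fuchs, 2004), $\mathbf s$ is recovered if some $\mathbf w$ satisfies

$$\mathbf A_l^T\mathbf w=\boldsymbol\sigma,\qquad|\mathbf w^T\mathbf a_j|<1\quad(j>l). \tag{2.1}$$

Conversely, recovery implies that condition 2.1 can be met with weak inequalities.

Let $\mathbf a$ be an independent column, and put $\pi(\mathbf w)=P(|\mathbf w^T\mathbf a|>1)$. Then

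$$\pi(f/\sqrt n)=\mu^n(\Omega_f),\qquad\Omega_f=\{y\in\mathbb R^n:|\langle fy\rangle|>\langle y^2\rangle^{1/2}\}.$$

The next lemma is a standard form of the half-space method.

**Lemma 1.**

1. *If $\mathbf w$ is a function of the active columns, then given these columns, $\max_{j>l}|\mathbf w^T\mathbf a_j|\ge1$ has probability at most $m\pi(\mathbf w)$.*
2. *If $3n\le m\le e^{O(n)}$, then with high probability every $\mathbf w$ with $\max_{j>l}|\mathbf w^T\mathbf a_j|\le1$ has $\pi(\mathbf w)\le n^3/m$.*

**Proof.** Part 1 is the union bound. For part 2, we use the $\epsilon$-net theorem (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989). It says that $N\ge\max(n+1,8/\epsilon)$ independent points from a law on $\mathbb R^n$ miss some half-space of mass greater than $\epsilon$ with probability at most $2(2eN)^{n+1}2^{-\epsilon N/2}$. Take $N=m-l$ and $\epsilon=10n\log(2eN)/N$. ∎

Let $D(\cdot\|\cdot)$ denote relative entropy. For probability measures $Q,Q'$ and any set $B$, the data processing inequality gives

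$$Q(B)\log\frac1{Q'(B)}\le D(Q\|Q')+\log2. \tag{2.2}$$

Fix bounded intervals $J_-<J_+$ that have positive $\mu$-mass and lie at positive distance from each other.

**Lemma 2.** *Suppose that $\mu^n(\Omega_f)\le e^{-nR}$ and $nR\ge10$.*

1. *Let $Y^+,Y^-$ be jointly distributed random vectors in $\mathbb R^n$. Suppose that each has relative entropy at most $nR/10$ with respect to $\mu^n$, and that $E\langle(Y^\pm)^2\rangle\le b^2$. Then $|\langle f(Y^+-Y^-)\rangle|\le4b$ with positive probability.*
2. *There is $C_0$, depending only on $\mu$, such that $\langle|f|\rangle\le C_0/R$ whenever $C_0/n\le R\le1$.*

**Proof.** By inequality 2.2, each of $Y^\pm$ lies in $\Omega_f$ with probability below $1/5$. Each has mean square above $4b^2$ with probability at most $1/4$. With positive probability none of these four events occurs, which proves part 1.

For part 2, let $I$ index the $\lfloor cnR\rfloor$ largest values of $|f_i|$, where $c>0$ is small. Outside $I$, let $Y_i^+=Y_i^-$ have law $\mu$. For $i\in I$ with $f_i\ge0$, draw $Y_i^\pm$ from $\mu(\cdot|J_\pm)$, and exchange the two intervals if $f_i<0$. Take the coordinates independent. Part 1 applies with a constant $b$, while

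$$\langle f(Y^+-Y^-)\rangle\ge\operatorname{dist}(J_-,J_+)\frac{|I|}n\langle|f|\rangle$$

on every outcome. ∎

**2.3 The Capacity.** The threshold is determined by a variational problem in which $n$ and $m$ do not appear.

**Definition 1.** *Let $X\in\mathbb R^l$ have law $\mu^l$. A channel is a real random variable $Y\in L^2$ defined jointly with $X$. Its cost is $E\,D(Q_X\|\mu)$, where $Q_X$ is the law of $Y$ given $X$. For $R>0$, $F=F(X)\in L^2$, and $\mathbf v\in\mathbb R^l$, set*

$$H_R(F)=\sup_{\operatorname{cost}(Y)\le R}\frac{|E\,FY|}{\|Y\|},\qquad\Gamma(R,\mathbf v)=\inf_{E\,FX=\mathbf v}H_R(F),$$

$$\mathcal C(\mathbf v)=\sup\{R>0:\Gamma(R,\mathbf v)<1\}, \tag{2.3}$$

*where $\sup\emptyset=0$. We call $\mathcal C(\boldsymbol\sigma)$ the capacity.*

Here $F$ represents a certificate computed row by row from the active columns. The channel $Y$ represents a competing column of a type that occurs among $e^{nR}$ samples.

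**Lemma 3.** *Let assumptions 1 and 2 hold. Fix $l\ge2$, a vector $\mathbf v\in\mathbb R^l$, and a nonempty closed set $V\subset\mathbb R^l$.*

1. *If $\limsup\frac1n\log m<\mathcal C(\mathbf v)$, then with high probability some $\mathbf w$ has $\mathbf A_l^T\mathbf w=\mathbf v$ and $\max_{j>l}|\mathbf w^T\mathbf a_j|<1$.*
2. *If $\liminf\frac1n\log m>\sup_V\mathcal C$, then with high probability no $\mathbf w$ has $\mathbf A_l^T\mathbf w\in V$ and $\max_{j>l}|\mathbf w^T\mathbf a_j|\le1$.*

Appendix A contains the proof. To state the main theorem, define for $K\subset\{1,\dots,l\}$

$$V_K=\Big\{\mathbf v:\sum_{i\le l}v_is_i\ge\|\mathbf s\|_1,\ \ |v_i|\le1\text{ for }i\notin K\Big\},\qquad\mathcal C_k=\min_{|K|=k}\ \sup_{\mathbf v\in V_K}\mathcal C(\mathbf v).$$

**Theorem 2.** *Let assumptions 1 and 2 hold. Fix $l\ge2$ and $s_1,\dots,s_l$, and let $n\to\infty$.*

1. $0<\mathcal C(\boldsymbol\sigma)<\infty$.
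2. *The recovery probability satisfies*
$$P_\mu(l,n,m)\to\begin{cases}1&\text{if }\limsup\frac1n\log m<\mathcal C(\boldsymbol\sigma),\\[2pt]0&\text{if }\liminf\frac1n\log m>\mathcal C(\boldsymbol\sigma).\end{cases}$$
3. *For $1\le k\le l$, the same holds for $P(k,l,n,m)$ with $\mathcal C_k$ in place of $\mathcal C(\boldsymbol\sigma)$. Moreover, $\mathcal C(\boldsymbol\sigma)=\mathcal C_1\le\dots\le\mathcal C_l$.*

Appendix B contains the proof.

**Remark 1.**

1. The condition $m-n=O(1)$ of the LCA theorem is replaced by $m\le e^{(\mathcal C(\boldsymbol\sigma)-\varepsilon)n}$, and this exponent cannot be increased.
2. Assumption 2 is used only to prove failure. Under assumption 1 alone, a given sparse vector is recovered among exponentially many normalized columns.

**2.4 Gaussian Entries.** Standard Gaussian entries give columns uniform on the sphere. In this case the capacity has a closed form, and simultaneous recovery can also be settled.

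**Theorem 3.** *Let $\mu=N(0,1)$, and fix $l\ge2$.*

1. *For $\|\mathbf v\|_2>1$, $\mathcal C(\mathbf v)=-\frac12\log(1-\|\mathbf v\|_2^{-2})$. Thus $\mathcal C(\boldsymbol\sigma)=\frac12\log\frac l{l-1}$. Moreover,*
$$\sqrt{2l(l-1)/n}\,\big(\log m^*-n\,\mathcal C(\boldsymbol\sigma)\big)\to N(0,1)\quad\text{in distribution}.$$
2. *Let*
$$R_l=\frac12\log\Big(1+\frac{(l-1)^{l-1}}{l^l}\Big).$$
*The probability that every vector with at most $l$ nonzero entries is recovered tends to one if $\limsup\frac1n\log m<R_l$, and to zero if $\liminf\frac1n\log m>R_l$.*

Appendix C contains the proof. Part 1 is elementary, and it shows that normalization strictly raises the exponent above the unnormalized value $1/(2l)$. In part 2, $R_l\sim1/(2el)$ for large $l$. This matches the constant $2e$ in the sufficient condition of Donoho and Tanner (2009).

## 3 Growing Sparsity and the Limit of Universality

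We now let $l$ grow. The leading term of $\log m^*$ is then $n/(2l)$ for every law considered here. Whether the recovery probability depends on the law is decided by comparing the first nonuniversal term with the width of the transition.

**Theorem 4.** *Let $\mu$ be symmetric and sub-Gaussian and satisfy assumption 1. Put $\kappa=E\xi^4-3$. Fix $\varepsilon\in(0,1/4)$, and let $n^\varepsilon\le l\le n^{1/2-\varepsilon}$. Then*

$$\log m^*=\frac n2\log\frac l{l-1}+\frac{\kappa^2n}{24\,l^3}+\frac{\sqrt n}{\sqrt2\,l}\,Z_n+O_P\Big(\frac n{l^4}\Big), \tag{3.1}$$

*where $Z_n\to N(0,1)$ in distribution.*

Appendix D contains the proof. Below, $\Phi$ is the standard normal distribution function.

**Corollary 1.** *In theorem 4, suppose that $\kappa\ne0$ and $l/n^{1/4}\to c\in[0,\infty]$. Then*

$$\sup_m\big|P_\mu(l,n,m)-P_{N(0,1)}(l,n,m)\big|\to2\Phi\Big(\frac{\sqrt2\,\kappa^2}{48\,c^2}\Big)-1,$$

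*where the right side is read as 1 for $c=0$ and as 0 for $c=\infty$.*

**Proof.** If $c>0$, then $n/l^4=o(\sqrt n/l)$. With the centering and scaling of the Gaussian case, the two variables $\log m^*$ converge to unit-variance normal laws whose means differ by $\Delta=\sqrt2\kappa^2/(24c^2)$. The distribution functions converge uniformly, and the largest difference between the limits is $2\Phi(\Delta/2)-1$. If $c=0$, then $n/l^3$ dominates both $\sqrt n/l$ and $n/l^4$, so the two laws separate. ∎

**Remark 2.**

1. The terms linear in $\kappa$ cancel through order $n/l^3$, as does the sixth cumulant. A nonzero correction of order $n/l^2$ would have exceeded the width $\sqrt n/l$ throughout the range of the theorem. Its absence is what places the boundary at $n^{1/4}$.
2. The correction is positive for both signs of $\kappa$. For $n^\varepsilon\le l\ll n^{1/4}$, every law in theorem 4 with $\kappa\neq0$ succeeds at values of $m$ where normalized Gaussian columns fail.

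## 4 Examples

The values below come from the theorems, not from simulation.

**4.1 Example 1.** Take Gaussian entries and $(s_1,s_2)=(1,2)$. Up to factors $e^{o(n)}$, all 2-sparse vectors are recovered until $m=(5/4)^{n/2}$, and the given vector is recovered until $m=2^{n/2}$. Without normalization, the latter value would be $e^{n/4}$. The shortest vector in $V_{\{1,2\}}$ has squared length $9/5$, so $P(2,2,n,m)$ stays near one until $m=(3/2)^n$. The auxiliary probabilities can therefore have different thresholds.

**4.2 Example 2.** For the uniform law on a symmetric interval, $\kappa=-6/5$. In the range of theorem 4, the center of the transition in $\log m$ exceeds the Gaussian one by $(3/50+o(1))\,n/l^3$. The uniform law on $[0,1]$ is not symmetric, but it is covered by theorem 2.

## 5 Concluding Remarks

For fixed $l$, each probability in the LCA theorem has a sharp exponential threshold, and the first of them equals the recovery probability. For growing $l$, the effect of the fourth cumulant on that probability disappears at $l\asymp n^{1/4}$.

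Several questions remain. We have evaluated formula 2.3 in closed form, and found the exponent for simultaneous recovery, only for Gaussian entries. We do not know whether assumption 2 can be dropped. Theorem 4 does not cover skewed laws or sparsities above $n^{1/2-\varepsilon}$. Near $l=\sqrt n$, the polynomial factor lost in lemma 1 is no longer negligible compared with the width of the transition.

## Appendix A: Proof of Lemma 3

The functional $H_R$ is a seminorm, is nondecreasing in $R$, and satisfies $H_R(F)\le\|F\|$. The matrix $\mathbf G=E\,XX^T$ is positive definite, and $F_{\mathbf v}=\mathbf v^T\mathbf G^{-1}X$ satisfies $E\,F_{\mathbf v}X=\mathbf v$. Hence $\Gamma(R,\cdot)$ is Lipschitz.

If $\operatorname{cost}(Y)\le R$, then by convexity the law of $Y$ has relative entropy at most $R$ with respect to $\mu$. By inequality 2.2, uniformly over these channels,

$$\|Y\|\ge c_R>0,\qquad P(|Y|>N)\to0\quad(N\to\infty). \tag{A.1}$$

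**Part 1.** Take $R$ with $\limsup\frac1n\log m<R<\mathcal C(\mathbf v)$. There are $\delta>0$ and $F$ with $E\,FX=\mathbf v$ and $H_R(F)\le1-5\delta$. Approximate $F$ in $L^2$ by a function $\tilde F$ that is constant on each of finitely many cells $B$ of positive probability, so that $H_R(\tilde F)\le1-4\delta$. Put $f_i=\tilde F(X_i)$.

By the law of large numbers, $\mathbf A_l^Tf/\sqrt n\to E\tilde FX$ and $\mathbf A_l^T\mathbf A_l\to\mathbf G$. If the approximation is close enough, then with high probability the least-squares correction of $f/\sqrt n$ gives $\mathbf w$ with

$$\mathbf A_l^T\mathbf w=\mathbf v,\qquad\|\mathbf w-f/\sqrt n\|_2\le\delta.$$

We may also assume that the number of rows in each cell is $n_B=(1+o(1))nP(B)$. Since columns have unit length,

$$\pi(\mathbf w)\le\mu^n\{|\langle fy\rangle|\ge(1-\delta)r\},\qquad r=\langle y^2\rangle^{1/2}.$$

This is a self-normalized large deviation in the sense of Shao (1997). We bound it with the conditioning argument of Csiszár (1984). For $t>0$ and either sign, let

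$$S=\{\pm\langle fy\rangle\ge(1-\delta)t,\ \ r\le(1+\delta)t\}.$$

Suppose that $\mu^n(S)>0$, and put $Q=\mu^n(\cdot|S)$. Let $Q_B$ be the average of the marginals of $Q$ over the rows in $B$. Superadditivity and convexity of relative entropy give

$$-\log\mu^n(S)=D(Q\|\mu^n)\ge\sum_Bn_BD(Q_B\|\mu).$$

The channel $Y$ with law $Q_B$ on $\{X\in B\}$ satisfies

$$|E\tilde FY|\ge(1-\delta-o(1))t,\qquad\|Y\|\le(1+\delta+o(1))t.$$

The ratio exceeds $1-4\delta$, so $\operatorname{cost}(Y)>R$. Thus $\mu^n(S)\le e^{-nR+o(n)}$, uniformly in $t$.

Markov's inequality gives $\mu^n(r>e^{nR})\le e^{-2nR}$. For a small constant $t_0$,

$$\mu^n(r<t_0)\le2^nP(|\xi|\le\sqrt2t_0)^{n/2}\le e^{-nR}.$$

The remaining range of $r$ is covered by $O(n)$ intervals $[t,(1+\delta)t]$. Hence $\pi(\mathbf w)\le e^{-nR+o(n)}$, and part 1 of lemma 1 applies.

**Part 2.** Choose $\sup_V\mathcal C<R_1<R_2<R_3<R_4<\liminf\frac1n\log m$. By deleting columns, we may take $m=\lceil e^{nR_4}\rceil$. Suppose that the assertion fails. By lemma 1, along a subsequence and with probability bounded below, there is $f\in\mathbb R^n$ with

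$$\mathbf v_n:=\mathbf A_l^Tf/\sqrt n\in V,\qquad\mu^n(\Omega_f)\le e^{-nR_3}. \tag{A.2}$$

This event depends only on $X_1,\dots,X_n$. Realize the rows as one infinite sequence. With positive probability, condition A.2 can be met for infinitely many $n$. Fix such a realization on which the strong law also holds for the countably many averages used below. All limits in $n$ are along these values. We will find $\mathbf v\in V$ with $\Gamma(R_1,\mathbf v)<1$, which contradicts the choice of $R_1$.

*Step 1: Bounds on $f$.* Lemma 2 gives $\langle|f|\rangle\le M$ for a constant $M$. Let $I_T=\{i\le n:\|X_i\|_\infty>T\}$. We claim that

$$\lim_{T\to\infty}\limsup_n\frac1n\sum_{i\in I_T}|f_i|\,\|X_i\|_\infty=0. \tag{A.3}$$

This is trivial if $\xi$ is bounded. Otherwise, fix $t\ge1$ and put $u_i=t\|X_i\|_\infty$. For $i\in I_T$, let $J_i$ be the one of the intervals $\pm[u_i,2u_i]$ that has larger $\mu$-mass. Split $I_T$ into two sets according to the sign of $f_iy$ for $y\in J_i$, and let $I$ be either set.

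For $i\in I$, draw $Y_i^+$ from $\mu(\cdot|J_i)$ and $Y_i^-$ from $\mu(\cdot|J_-)$. For $i\notin I$, let $Y_i^+=Y_i^-$ have law $\mu$. By assumption 2, both relative entropies are at most $\sum_{i\in I_T}C'(1+u_i^p)$. Since $E\|X\|_\infty^p<\infty$, part 1 of lemma 2 applies with $b=2$ once $T$, and then $n$, is large.

For large $T$, the terms $f_i(Y_i^+-Y_i^-)$ with $i\in I$ have a common sign and modulus at least $|f_i|u_i/2$. Adding the bounds for the two sets, the upper limit in equation A.3 is at most $32/t$ for large $T$. Since $t$ is arbitrary, the claim follows.

The entries of $\mathbf v_n$ are $\frac1n\sum_if_iX_{ik}/\nu_k$, and $\nu_k\to1$. They are therefore bounded, and along a subsequence $\mathbf v_n\to\mathbf v\in V$.

*Step 2: $\Gamma(R_2,\mathbf v)\le1$.* Take $T$ and $1/\eta$ to be integers. Partition $[-T,T]^l$ into cubes of side $\eta$, and discard those of probability zero. Along a further subsequence, the average of $f_i$ over the rows in each cube converges. Let $F$ equal this limit on that cube, and let $F=0$ elsewhere. Then $E|F|\le M$. Writing $o_T(1)$ for quantities that vanish as $T\to\infty$, equation A.3 gives

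$$\|E\,FX-\mathbf v\|_\infty\le2M\eta+o_T(1). \tag{A.4}$$

Let $\operatorname{cost}(Y)\le R_2$, and let $Q_B$ be the law of $Y$ given that $X$ lies in the cube $B$. By convexity, $\sum_BP(B)D(Q_B\|\mu)\le R_2$. Condition each $Q_B$ on $[-N,N]$. As $N\to\infty$, the relative entropies and the first two moments converge to their original values.

Let $Q$ be the product law that uses these conditioned laws on the rows in the cubes and uses $\mu(\cdot|J_-)$ on $I_T$. For large $T$ and $N$, the weak law shows that $\frac1n\log(dQ/d\mu^n)$ converges in $Q$-probability to a number below $R_3$. By condition A.2, $Q(\Omega_f)\to0$.

Under $Q$, the average $\langle y^2\rangle$ converges in probability to a constant, and $|\langle fy\rangle|\le MN$. Consequently,

$$\limsup_n|E_Q\langle fy\rangle|\le\lim_n\big(E_Q\langle y^2\rangle\big)^{1/2}.$$

The rows in $I_T$ change each side by $o_T(1)$, uniformly in $Y$ and $\eta$. Letting $N\to\infty$ gives $|E\,FY|\le\|Y\|+o_T(1)$. By equation A.1, $H_{R_2}(F)\le1+o_T(1)$. Now let $T\to\infty$ and $\eta\to0$, and use inequality A.4 and the continuity of $\Gamma(R_2,\cdot)$.

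*Step 3: Lowering the second moment of a channel.* We show that there is $c>0$ with the following property. For every $Y$ of cost at most $R_1$, some $Y'$ of cost at most $R_2$ satisfies

$$E[Y'|X]=E[Y|X],\qquad\|Y'\|^2\le\|Y\|^2-c. \tag{A.5}$$

With probability at least $1/2$, $D(Q_X\|\mu)\le2R_1$. By inequality 2.2, there is $\gamma>0$ such that every such $Q_X$ gives mass below $1/5$ to every interval of length $\gamma$. Cut the line into five consecutive intervals of $Q_X$-mass $1/5$, with conditional laws $Q^1,\dots,Q^5$. Let $[\alpha,\beta]$ be the middle interval, and let $O$ be the mixture of $Q^1$ and $Q^5$ that has the same mean as $Q^3$.

The function $(y-\alpha)(y-\beta)$ is nonpositive under $Q^3$ and at least $\gamma^2$ under $O$. Therefore

$$Q_X^*=Q_X+(Q^3-O)/5$$

is a probability measure with the same mean as $Q_X$ and with second moment smaller by at least $\gamma^2/5$. Since $Q_X^*\le2Q_X$, we have $D(Q_X^*\|\mu)\le2D(Q_X\|\mu)+3$.

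For these values of $X$, replace $Q_X$ by $(1-t)Q_X+tQ_X^*$. The new cost is at most $R_1+t(R_1+3)$, which is below $R_2$ for a small fixed $t$. This proves property A.5 with $c=t\gamma^2/10$.

*Step 4: $\Gamma(R_1,\mathbf v)<1$.* For any $N$,

$$|E\,F_{\mathbf v}Y|\le N\|F_{\mathbf v}\|+\|F_{\mathbf v}1_{|Y|>N}\|\,\|Y\|.$$

By equation A.1, there is $r_0>\sqrt c$ such that $|E\,F_{\mathbf v}Y|\le\|Y\|/2$ whenever $\operatorname{cost}(Y)\le R_1$ and $\|Y\|\ge r_0$.

Let $E\,FX=\mathbf v$ and $H=H_{R_2}(F)$. Use the preceding bound when $\|Y\|\ge r_0$, and property A.5 when $\|Y\|<r_0$. For $0<t<1$, this gives

$$H_{R_1}\big((1-t)F+tF_{\mathbf v}\big)\le\max\Big\{(1-t)H+\frac t2,\ \ H\sqrt{1-c/r_0^2}+t\|F_{\mathbf v}\|\Big\}.$$

For a small fixed $t$, the right side is below 1 at $H=1$, and hence for all $H\le1+\eta$ with $\eta$ small. Step 2 supplies such an $F$. ∎

## Appendix B: Proof of Theorem 2

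**Part 1.** We first prove positivity. Let $\operatorname{cost}(Y)\le R$. By Pinsker's inequality, $Y$ can be coupled with a variable $Y'$ of law $\mu$, independent of $X$, so that $B=\{Y\ne Y'\}$ has probability at most $\sqrt{R/2}$. With $b=E\xi$,

$$|E\,F_{\boldsymbol\sigma}Y|\le|b\,EF_{\boldsymbol\sigma}|+\|F_{\boldsymbol\sigma}1_B\|(1+\|Y\|),\qquad\|Y\|^2\ge1-E\,Y'^21_B.$$

Here $b^2<1$ and $\mathbf G=(1-b^2)\mathbf I+b^2\mathbf 1\mathbf 1^T$. Therefore

$$\limsup_{R\downarrow0}H_R(F_{\boldsymbol\sigma})\le|b\,EF_{\boldsymbol\sigma}|=\frac{b^2|\sum_k\sigma_k|}{1+(l-1)b^2}<1,$$

and $\mathcal C(\boldsymbol\sigma)>0$.

To prove finiteness, cut the line into intervals of length $\eta$. For $x$ in such an interval $I$, put $I^-=I\cap(-\infty,x]$ and $I^+=I\cap[x,\infty)$. Let $L_x$ be the mixture of $\mu(\cdot|I^-)$ and $\mu(\cdot|I^+)$ with mean $x$, which is defined for $\mu$-almost every $x$. Its second moment is at most $x^2+\eta^2$, and

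$$D(L_x\|\mu)\le-\log\mu(I^-)-\log\mu(I^+).$$

The $\mu$-average of this bound is $2-2\sum_I\mu(I)\log\mu(I)$, which is finite because $E\xi^2<\infty$.

Since $\mu$ has no atoms, after exchanging the indices 1 and 2 if necessary there are bounded intervals $I_1<I_1'<I_2'<I_2$ with two properties. Their gaps are at least some $g>0$, and $\sigma_k\xi$ falls in each of $I_k,I_k'$ with positive probability.

Write $X^{(k)}$ for the $k$th coordinate of $X$, and let

$$B=\{\sigma_1X^{(1)}\in I_1,\ \sigma_2X^{(2)}\in I_2\}.$$

For $k=1,2$, give $Y_k$ the conditional law $L_{X^{(k)}}$ outside $B$. On $B$, mix this law with $\mu(\cdot|\sigma_k\xi\in I_k')$. Choose the weights so that the conditional mean of $\sigma_1Y_1$ rises by $g$ and that of $\sigma_2Y_2$ falls by $g$. Both channels have finite cost.

Chords of $y^2$ between $I_2'$ and $I_2$ are steeper, by at least $2g$, than chords between $I_1$ and $I_1'$. So for small $\eta$,

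$$\|Y_1\|^2+\|Y_2\|^2\le2+2\eta^2-2g^2P(B)<2.$$

If $E\,FX=\boldsymbol\sigma$, then $E\,F(\sigma_1Y_1+\sigma_2Y_2)=2$. Hence $H_R(F)\ge1$ as soon as $R$ exceeds both costs, and $\mathcal C(\boldsymbol\sigma)<\infty$.

**Part 2.** Apply lemma 3 with $\mathbf v=\boldsymbol\sigma$ and $V=\{\boldsymbol\sigma\}$, and use condition 2.1.

**Part 3.** By theorem 1, $E_k$ holds exactly when, for every $K$ of size $k$,

$$\min\{\|\mathbf t\|_1:\mathbf{At}=\mathbf x,\ \mathbf t_K=0\}>\|\mathbf s\|_1. \tag{B.1}$$

Below $\mathcal C_k$, lemma 3 gives for each $K$ a vector $\mathbf w$ with $\mathbf A_l^T\mathbf w\in V_K$ and $\max_{j>l}|\mathbf w^T\mathbf a_j|<1$. Any feasible $\mathbf t$ in inequality B.1 uses an inactive column, so $\|\mathbf s\|_1\le\mathbf w^T\mathbf x<\|\mathbf t\|_1$.

Conversely, by duality, inequality B.1 yields $\mathbf w$ with $\mathbf A_l^T\mathbf w\in V_K$ and $\max_{j>l}|\mathbf w^T\mathbf a_j|\le1$. Above $\mathcal C_k$, lemma 3 excludes this for a minimizing $K$. The relations among the thresholds now follow from theorem 1. ∎

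## Appendix C: Proof of Theorem 3

For a column uniform on the sphere, $\pi(\mathbf w)$ is a nondecreasing function of $\|\mathbf w\|_2$. The formula for the area of a cap gives

$$\log\pi(\mathbf w)=\frac n2\log(1-\|\mathbf w\|_2^{-2})+O(\log n), \tag{C.1}$$

uniformly for $\|\mathbf w\|_2$ in compact subsets of $(1,\infty)$. By symmetry, take $\boldsymbol\sigma=\mathbf 1$. Let $\mathbf M=\mathbf A_l^T\mathbf A_l$, and let $\rho=(\mathbf 1^T\mathbf M^{-1}\mathbf 1)^{-1/2}$ be the distance from the origin to the affine hull of the active columns. Put $r(R)=\sqrt{1-e^{-2R}}$.

**Part 1.** For a channel $Y$, let $q=\|E[Y|X]\|/\|Y\|$. The Gaussian maximum entropy bound and Jensen's inequality give

$$2\operatorname{cost}(Y)\ge\|Y\|^2-1-\log\big(\|Y\|^2(1-q^2)\big)\ge-\log(1-q^2).$$

Equality holds for $Y=qF/\|F\|+\sqrt{1-q^2}\,Z$, where $Z$ is an independent standard normal variable. Hence $H_R(F)=r(R)\|F\|$ and $\Gamma(R,\mathbf v)=r(R)\|\mathbf v\|_2$. This gives $\mathcal C(\mathbf v)$.

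The shortest solution of $\mathbf A_l^T\mathbf w=\mathbf 1$ has length $1/\rho$. By lemma 1, applied conditionally on the active columns, and equation C.1,

$$\log m^*=-\frac n2\log(1-\rho^2)+O_P(\log n).$$

Also $\rho^2=1/l+2l^{-2}\sum_{i<j}M_{ij}+O_P(1/n)$, and the variables $\sqrt nM_{ij}$, $i<j$, converge to independent standard normal variables. The delta method gives the stated limit.

**Part 2.** Let $g(t)=t\big(\frac{l-t}{l-1}\big)^{l-1}$, which increases on $[0,1]$. We have

$$e^{2lR}g\big(l\,r(R)^2\big)=\frac{l^l}{(l-1)^{l-1}}(e^{2R}-1), \tag{C.2}$$

which crosses 1 at $R=R_l$. Also $l\,r(R_l)^2<1$. By monotonicity in $m$, it suffices to take $m=\lceil e^{nR}\rceil$ with $R$ near $R_l$. Write $r=r(R)$, so that $lr^2<1$.

We use the law of the Gram matrix $\mathbf M$ of $j$ independent uniform unit vectors. Its off-diagonal entries have density $c_{n,j}(\det\mathbf M)^{(n-j-1)/2}$, where $c_{n,j}\asymp n^{j(j-1)/4}$ for fixed $j$ (Muirhead, 1982, section 5.1).

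*Success for $R<R_l$.* Let $W$ be the orthogonal complement of the vectors $\mathbf a_i-\mathbf a_1$, $i\le l$. It has dimension $d=n-l+1$. All active columns project to one point $\mathbf p\in W$, with $\|\mathbf p\|_2=\rho$. Let $L$ be the symmetric convex hull of the projections of the other columns. If $\mathbf p\notin L$, a separating functional satisfies condition 2.1.

Fix $r'>r$ with $lr'^2<1$ and $e^{2lR}g(lr'^2)<1$. For a uniform direction in $W$, the support function of $L$ exceeds $t\in(0,1)$ with probability at most $m(1-t^2)^{(d-1)/2}$. Its mean is therefore at most $r'$ for large $n$, whatever the columns are. By Urysohn's inequality, the volume of $L$ is at most that of a ball of radius $r'$.

Given the active columns, the law of $L$ is rotation invariant. Since $L$ is convex and contains the origin, each point of the ball of radius $\rho$ is at least as likely to lie in $L$ as $\mathbf p$ is. Thus

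$$P(\mathbf p\in L\mid\mathbf A_l)\le\min(1,r'/\rho)^d.$$

The active columns span a simplex inscribed in a sphere of radius $\sqrt{1-\rho^2}$. Among such simplices, the regular one has the largest volume. Hence

$$\det\mathbf M\le\rho^2(1-\rho^2)^{l-1}\frac{l^l}{(l-1)^{l-1}}=g(l\rho^2).$$

The function $g(l\rho^2)\min(1,r'^2/\rho^2)$ increases for $\rho\le r'$ and decreases for $\rho\ge r'$. Integrating against the Gram density, a given signed support fails with probability at most $n^{O(1)}g(lr'^2)^{n/2}$. The sum over at most $(2m)^l$ signed supports tends to zero. Recovery for all signed supports of size $l$ implies recovery for smaller supports.

*Failure for $R>R_l$.* By equation C.2, there is $t\in(0,lr^2)$ with $\Theta:=e^{2lR}g(t)>1$. Let $\mathbf M_t$ have unit diagonal and all other entries equal to $-(1-t)/(l-1)$. Let $d_j$ be its principal minor of order $j$, so that $d_0=1$ and $d_l=g(t)$.

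The ratio $d_j/d_{j-1}$ is the squared distance of one vector in an equiangular family from the span of $j-1$ others. It is nonincreasing in $j$, so $d_j\ge d_l^{j/l}$.

Let $N$ count the sets of $l$ columns whose Gram entries are all within $1/n$ of those of $\mathbf M_t$. By the density formula, $EN\ge n^{-O(1)}m^ld_l^{n/2}$. Now consider two sets that share $j\ge1$ columns. Given the shared columns, they are counted independently. By rotation invariance, the conditional density of the remaining Gram entries is the ratio of the Gram densities of orders $l$ and $j$. So both sets are counted with probability at most $n^{O(1)}d_l^nd_j^{-n/2}$. It follows that

$$\frac{\operatorname{Var}N}{(EN)^2}\le n^{O(1)}\sum_{j=1}^lm^{-j}d_j^{-n/2}\le n^{O(1)}\sum_{j=1}^l\Theta^{-jn/(2l)}\to0.$$

With high probability, then, some $l$ columns have a centroid $\mathbf c$ of norm $\sqrt{t/l}+o(1)$, where $\sqrt{t/l}<r$. By lemma 1 and equation C.1, every $\mathbf w$ with $\|\mathbf A^T\mathbf w\|_\infty\le1$ has $\|\mathbf w\|_2\le1/r+o(1)$, and hence $\mathbf w^T\mathbf c<1$. The indicator vector of these columns has no certificate and is not recovered. ∎

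## Appendix D: Proof of Theorem 4

By symmetry, take $\boldsymbol\sigma=\mathbf 1$. Put

$$h=1/l,\qquad\lambda_0=h/2,\qquad\omega=h\sqrt n,\qquad z_i=h\sum_kX_{ik},\qquad\bar\nu=h\sum_k\nu_k.$$

Note that $\omega\ge n^\varepsilon$. The variables $z_i/\sqrt h$ are independent and uniformly sub-Gaussian, with variance one. With high probability,

$$\max_iz_i^2\le Ch\log n,\qquad|\langle z^2\rangle-h|\le h^2,\qquad\langle z^{2j}\rangle\le Ch^j\quad(j\le5), \tag{D.1}$$

and we work on this event. The $\nu_k$ are independent, with mean $1+O(1/n)$ and variance $O(1/n)$. Hence $\bar\nu-1=O_P(\sqrt{h/n})$.

Define $\psi(\theta,\lambda)=\log E\,e^{\theta\xi-\lambda\xi^2}$, and let $Q_{\theta,\lambda}$ be the corresponding tilt of $\mu$. Near the origin, $\psi$ is analytic and even in $\theta$, and the tilted laws are uniformly sub-Gaussian. With $c_2=\operatorname{Var}\xi^2=\kappa+2>0$, the second moment of $Q_{\theta,\lambda}$ is

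$$1+c_2(\theta^2/2-\lambda)+O(\theta^4+\lambda^2). \tag{D.2}$$

Let $\theta(z,\lambda)=z(1+O(|\lambda|+z^2))$ be the tilt that has mean $z$. Set

$$\psi^*(z,\lambda)=z\,\theta(z,\lambda)-\psi(\theta(z,\lambda),\lambda),\qquad T=\sum_i\psi^*(z_i,\lambda_0)-n\lambda_0.$$

Step 1 shows that $T$ has expansion 3.1. Steps 2 and 3 show that

$$\log m^*=T+o_P(\omega)+O_P(nh^4). \tag{D.3}$$

*Step 1: Expansion of $T$.* Let $k_2,k_4,k_6$ be the cumulants of $Q_{0,\lambda_0}$. Inverting the power series gives

$$\psi^*(z,\lambda_0)-\lambda_0=[-\psi(0,\lambda_0)-\lambda_0]+\frac{z^2}{2k_2}-\frac{k_4z^4}{24k_2^4}+\frac{(10k_4^2-k_2k_6)z^6}{720k_2^7}+O(z^8). \tag{D.4}$$

Let $\kappa'$ be the sixth cumulant of $\xi$. The third cumulant of $\xi^2$ is $c_3=\kappa'+12\kappa+8$. Differentiating in $\lambda$, we find

$$k_2=1-\frac{c_2h}2+\frac{c_3h^2}8+O(h^3),\qquad k_4=\kappa-\frac{(\kappa'+8\kappa)h}2+O(h^2),\qquad k_6=\kappa'+O(h).$$

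Also $Ez_i^2=h$, $Ez_i^4=3h^2+\kappa h^3$, and $Ez_i^6=15h^3+O(h^4)$. Up to $O(h^4)$, the four main terms of equation D.4 therefore have expectations

$$-\frac{c_2}8h^2+\frac{c_3}{48}h^3,\qquad\frac h2+\frac{c_2}4h^2+\Big(\frac{c_2^2}8-\frac{c_3}{16}\Big)h^3,$$

$$-\frac\kappa8h^2-\Big(\frac{7\kappa^2}{24}-\frac{\kappa'}{16}\Big)h^3,\qquad\frac{10\kappa^2-\kappa'}{48}h^3.$$

Their sum is

$$\frac h2+\frac{h^2}4+\Big(\frac16+\frac{\kappa^2}{24}\Big)h^3=\frac12\log\frac l{l-1}+\frac{\kappa^2h^3}{24}+O(h^4).$$

After summation over $i$, the centered part of the four terms is $\frac12\sum_i(z_i^2-h)+O_P(h^2\sqrt n)$, and the remainder is $O(nh^4)$. By Lyapunov's theorem, $\frac12\sum_i(z_i^2-h)$ divided by $\omega/\sqrt2$ converges to $N(0,1)$.

*Step 2: Construction of a certificate.* Let $p(z)$ be the cubic Taylor polynomial of $\theta(z,\lambda_0)$. By exchangeability, for every $k$,

$$\tau:=E\,p(z_i)X_{ik}=E\,p(z_i)z_i=h+O(h^2).$$

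Put $b_k=\tau\nu_k-\frac1n\sum_ip(z_i)X_{ik}$. Then $Eb_k^2\le Ch/n$, so $\|\mathbf b\|_2^2=O_P(1/n)$.

The matrix $\mathbf S=\frac1n\sum_iX_iX_i^T$ satisfies $E\|\mathbf S-\mathbf I\|_F^2\le Cl^2/n\to0$. Define

$$d_i=X_i^T\mathbf S^{-1}\mathbf b,\qquad\varphi_i=p(z_i)+d_i,\qquad\mathbf w=\frac{\varphi}{\tau\sqrt n}.$$

Then $\mathbf A_l^T\mathbf w=\mathbf 1$ and $\langle\varphi z\rangle=\tau\bar\nu$. Moreover, $\sum_id_i^2=O_P(1)$ and $\max_i|d_i|=O_P(\sqrt{l\log n/n})$. In particular, all $\varphi_i$ are small.

Taylor's formula gives

$$\psi(\varphi_i,\lambda_0)\le\varphi_iz_i-\psi^*(z_i,\lambda_0)+C(d_i^2+z_i^{10}).$$

Since $n\tau(\bar\nu-1)=o_P(\omega)$, summation yields

$$\Psi:=\sum_i\psi(\varphi_i,\lambda_0)\le n\tau-n\lambda_0-T+o_P(\omega)+O(nh^5). \tag{D.5}$$

Let $Q=\bigotimes_iQ_{\varphi_i,\lambda_0}$ and $r=\langle y^2\rangle^{1/2}$. The event $\mathbf w^Ty>\|y\|_2$ is the event $\langle\varphi y\rangle>\tau r$. By symmetry and a change of measure,

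$$\pi(\mathbf w)\le2e^{\Psi-n\tau+n\lambda_0}\,E_Q\exp\big(n(2\lambda_0-\tau)(r-1)+n\lambda_0(r-1)^2\big). \tag{D.6}$$

Let $\rho^2=E_Qr^2$. By equations D.1 and D.2, $\rho-1=O_P(h^2+n^{-1/2})$. Bernstein's inequality for $\sum_iy_i^2$ gives $Q(|r-\rho|>t)\le2e^{-cnt^2}$ for all $t>0$. So $E_Qe^{c'n(r-\rho)^2}\le2$ for a constant $c'>0$.

Since $2\lambda_0-\tau=O(h^2)$ and $\lambda_0\to0$, the exponent inside the expectation in inequality D.6 is at most

$$Cnh^4+c'n(\rho-1)^2+c'n(r-\rho)^2.$$

With inequality D.5, this gives $\log\pi(\mathbf w)\le-T+o_P(\omega)+O_P(nh^4)$. Part 1 of lemma 1 proves the lower bound in equation D.3.

*Step 3: No certificate does better.* We show that, with high probability, every $\mathbf w$ with $\mathbf A_l^T\mathbf w=\mathbf 1$ satisfies

$$\log\pi(\mathbf w)\ge-T-o(\omega)-Cnh^4, \tag{D.7}$$

uniformly in $\mathbf w$. Part 2 of lemma 1, applied conditionally on the active columns, then gives the upper bound in equation D.3.

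Put $f=\sqrt n\,\mathbf w$, so that $\langle fz\rangle=\bar\nu$. We may assume that $\pi(\mathbf w)\le e^{-T}$. With high probability $T\ge nh/3$, and lemma 2 then gives $\langle|f|\rangle\le Cl$. Let $\delta=n^{-1/2-\varepsilon/4}$. With high probability, $|\bar\nu-1|\le\delta/16$.

Consider $G(\lambda)=\langle\psi^*(z,\lambda)\rangle-\lambda$. The number $1+G'(\lambda)$ is the average second moment of the tilted laws with means $z_i$. By equations D.1 and D.2, $G'(\lambda_0)=O(h^2)$. Also $-C\le G''\le-c$ on a fixed neighborhood of zero. Hence there is $\lambda=O(h)$ with

$$G'(\lambda)=-\delta,\qquad nG(\lambda)\le T+Cnh^4.$$

Set $\theta_i=\theta(z_i,\lambda)$, and now let $Q=\bigotimes_iQ_{\theta_i,\lambda}$. Define

$$V_i=\big(\theta_i(y_i-z_i),\ y_i^2-E_Qy_i^2\big),\qquad W=(W_1,W_2)=\sum_iV_i.$$

Then

$$\langle y^2\rangle=1-\delta+\frac{W_2}n,\qquad\log\frac{dQ}{d\mu^n}=nG(\lambda)+n\lambda\delta+W_1-\lambda W_2. \tag{D.8}$$

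Under $Q$, the variable $W_1$ fluctuates by more than $\omega$. We therefore reweight $Q$ to keep $W$ small, and check that the means hardly move.

Fix a Schwartz function $\chi:\mathbb R^2\to[0,1]$ of the form $\chi(W)=\int\hat\chi(u)e^{\mathrm iu\cdot W}du$. Here $\hat\chi$ is smooth, even, nonnegative, positive at zero, and supported in a small fixed disc. A multiple of the squared Fourier transform of an even nonnegative bump function has these properties. Put

$$Z=E_Q\chi(W),\qquad\tilde Q=\chi(W)Q/Z.$$

We claim that

$$Z\ge1/n,\qquad\max_i|E_{\tilde Q}y_i-z_i|\le C\frac{\log n}n. \tag{D.9}$$

To prove this, let $q_i=u_1^2\theta_i^2+u_2^2$, $q=\sum_iq_i$, and $\beta=\sqrt{\log n/n}$. By equation D.1,

$$q\asymp n(hu_1^2+u_2^2),\qquad q_i\le C\beta^2q.$$

The covariance matrix of $(y_i,y_i^2)$ is close to $\operatorname{diag}(1,c_2)$. So $\operatorname{Var}(u\cdot V_i)\asymp q_i$, and on the support of $\hat\chi$,

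$$E_Qe^{\mathrm iu\cdot V_i}=\exp\big(-\tfrac12\operatorname{Var}(u\cdot V_i)+O(q_i^{3/2})\big).$$

The product of all these factors, or of all but one, has modulus between $e^{-Cq}$ and $e^{-cq}$ and argument $O(\beta q^{3/2})$. Taking real parts in the Fourier integral for $Z$ gives

$$Z\ge\int\hat\chi\,e^{-Cq}du-C\beta^2\int q^3e^{-cq}du\ge\frac{c'}{n\sqrt h}.$$

Similarly,

$$E_Q[(y_i-z_i)\chi(W)]=\int\hat\chi(u)\,E_Q\big[(y_i-z_i)e^{\mathrm iu\cdot V_i}\big]\prod_{j\ne i}E_Qe^{\mathrm iu\cdot V_j}\,du.$$

The first expectation in the integrand is a purely imaginary term of size $O(q_i^{1/2})$ plus a term of size $O(q_i)$. The real part of the integrand is therefore at most $C\beta^2(q^2+q)e^{-cq}$ in absolute value. Its integral is $O(\beta^2/(n\sqrt h))$. Division by $Z$ proves claim D.9.

Let $U=\langle fy\rangle$. By claim D.9 and the bound $\langle|f|\rangle\le Cl$, for large $n$,

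$$E_{\tilde Q}U\ge\bar\nu-\frac{Cl\log n}n\ge1-\frac\delta8,\qquad E_{\tilde Q}U^2\le nE_QU^2\le Cnl^2\le n^2.$$

The Cauchy–Schwarz inequality gives

$$\tilde Q(U>1-\delta/4)\ge\frac{\delta^2}{64n^2}\ge2n^{-4}.$$

Since $\chi$ decays faster than any power, $\tilde Q(\|W\|_2>n^{\varepsilon/2})\le n^{-4}$. So the event

$$B=\{U>1-\delta/4,\ \|W\|_2\le n^{\varepsilon/2}\}$$

satisfies $Q(B)\ge Z\tilde Q(B)\ge n^{-5}$.

By equation D.8, on $B$ we have $\langle y^2\rangle^{1/2}\le1-\delta/4<U$, so $B\subset\Omega_f$. On $B$ we also have

$$\log\frac{dQ}{d\mu^n}\le T+Cnh^4+Cnh\delta+2n^{\varepsilon/2}.$$

The quantities $nh\delta$, $n^{\varepsilon/2}$, and $\log n$ are all $o(\omega)$. Since $\pi(\mathbf w)\ge\mu^n(B)$, inequality D.7 follows. This establishes equation D.3, and absorbing its $o_P(\omega)$ term into $Z_n$ gives the theorem. ∎
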